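# Necessary Conditions and Sufficient Conditions on the Parameters of an Extragradient and Proximal Point Scheme in 2-Uniformly Convex Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheme of Plubtieng and Sriprad for finding a zero of a maximal monotone operator $T$ that also solves the variational inequality of an inverse-strongly-monotone operator. The space is 2-uniformly convex and uniformly smooth, with a weakly sequentially continuous duality mapping. Their weak convergence theorem keeps the three parameters $1-\alpha_n$, $\lambda_n$, $r_n$ away from zero. We replace this requirement by two conditions on partial sums, and prove that both are necessary if the theorem is to hold for all such spaces and operators. For solvable problems, with the domain of $T$ inside the constraint set and $\lambda_n$ below the usual bound, the two conditions are also sufficient whenever $\inf_n(\lambda_n+r_n)>0$. For convex minimization, where $T$ is a subdifferential, they are necessary and sufficient without this last restriction.

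## 1. Introduction

Let $E$ be a real Banach space, $E^*$ its dual and $J$ its normalized duality mapping. The standard way to approximate a zero of a maximal monotone operator $T\subset E\times E^*$ is to iterate its resolvents $J_r=(J+rT)^{-1}J$:
$$x_{n+1}=J_{r_n}x_n,\quad n=1,2,\ldots. \tag{1.1}$$
In a Hilbert space, Rockafellar [1] obtained weak convergence when $\liminf r_n>0$, and Brézis and Lions [2] showed that $\sum r_n^2=\infty$ is enough. Kamimura et al. [3] treated a relaxed form of (1.1) in Banach spaces, again with $\liminf r_n>0$.

Given a closed convex set $C\subset E$ and $A:C\to E^*$, we write $VI(C,A)$ for the set of $u\in C$ with $\langle v-u,Au\rangle\ge0$ for all $v\in C$. Iiduka and Takahashi [4] approximated such points by a projection method when $A$ is $\alpha$-inverse-strongly-monotone, that is, when $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$. Plubtieng and Sriprad [5] combined the two methods: $x_1\in C$ and
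$$\begin{aligned}y_n&=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\ x_{n+1}&=\Pi_CJ^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JJ_{r_n}y_n\big),\end{aligned}\tag{1.2}$$
where $\Pi_C$ is the generalized projection. Their main result [5, Theorem 3.3] gives weak convergence to a point of $F=VI(C,A)\cap T^{-1}0$. It assumes that $\|Ay\|\le\|Ay-Au\|$ for $y\in C$ and $u\in F$, and that
$$\limsup\alpha_n<1,\qquad \inf\lambda_n>0,\qquad\liminf r_n>0. \tag{1.3}$$

The assumption on $\|Ay\|$ has since been avoided for related methods; see Nakajo [6] and the Bregman forward-backward theory of Bùi and Combettes [7]. The step sizes in [7] are still bounded away from zero. Dye and Reich [8] studied products of nonexpansive mappings in arbitrary order, but for a fixed finite family in a Hilbert space.

In this paper we determine what can take the place of (1.3). Throughout, $\alpha_n\in[0,1]$, $r_n>0$, $\lambda_n\ge0$ and $\bar\lambda=\sup\lambda_n<\infty$. Put
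$$\beta_n=1-\alpha_n,\qquad a_n=\beta_n\lambda_n,\qquad b_n=\beta_n\min\{r_n,1\},\qquad q_n=\beta_n\min\{r_n,1\}^2 .$$
For a finite interval $I$ of positive integers let $a(I)=\sum_{n\in I}a_n$, and define $b(I)$ and $q(I)$ likewise. Our conditions are:

- **(C1)** $\sum a_n=\infty$;
- **(C2)** there is $L$ such that $a(I)\le L(1+b(I))$ for every $I$.

We prove that both are necessary for the theorem of [5] to hold for all spaces and operators in its class. They are also sufficient if $\inf(\lambda_n+r_n)>0$, or if $T$ is a subdifferential. One consequence is that, under the first two conditions of (1.3), no sequence $r_n\to0$ is allowed, however slowly it decreases. So the Brézis–Lions theorem does not extend to (1.2) in these spaces.

Several ingredients are borrowed. Estimate (3.1) is the usual forward-backward estimate (compare [7, Proposition 2.1]). The comparison of two cluster points in Step 3 of Theorem 3.1 follows an idea from the theory of unrestricted products [8], and Step 4 is standard [3, 9]. Defining an operator along one orbit and then extending it goes back to Genel and Lindenstrauss [10], and orbits that follow a curve on the sphere occur in Hundal's example [11].

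## 2. Preliminaries

Let $E$ be reflexive, smooth and strictly convex, so that $J$ is a strictly monotone bijection. Then $E$ is uniformly smooth exactly when $J$ is uniformly continuous on bounded sets, and 2-uniformly convex exactly when $J^{-1}$ is Lipschitz continuous (see [12, 13]). We write $\rightharpoonup$ for weak convergence.

The function $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ is convex in $Jy$ and satisfies
$$\phi(z,y)=\phi(z,x)-\phi(y,x)-2\langle y-z,Jx-Jy\rangle. \tag{2.1}$$

**Lemma 2.1** (see [12]). *If $J^{-1}$ is $(1/\mu)$-Lipschitz, then*
$$\phi(x,y)\ge\mu\|x-y\|^2\quad\text{for all }x,y\in E. \tag{2.2}$$

*Proof.* For $g\in E^*$ we have $2\langle x,Jy+g\rangle-\|x\|^2\le\|Jy+g\|^2\le\|y\|^2+2\langle y,g\rangle+\|g\|^2/\mu$. Take $g=\mu J(x-y)$. □

The generalized projection $\Pi_Cx$ is the minimizer of $\phi(\cdot,x)$ on $C$.

**Lemma 2.2** (see [14]). *For $x\in E$ and $z\in C$,*
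$$\langle z-\Pi_Cx,Jx-J\Pi_Cx\rangle\le0,\qquad\phi(z,\Pi_Cx)+\phi(\Pi_Cx,x)\le\phi(z,x).$$

For maximal monotone $T$, the resolvent $J_r$ is defined on all of $E$, and $(Jx-JJ_rx)/r\in TJ_rx$. The sets $T^{-1}0$ and $VI(C,A)$ are closed and convex (see [3, 13]).

**Lemma 2.3.** *An $\alpha$-inverse-strongly-monotone mapping on a subset of a Hilbert space has an $\alpha$-inverse-strongly-monotone extension to the whole space.*

*Proof.* The property says that $\mathrm{Id}-2\alpha A$ is nonexpansive. Nonexpansive mappings extend by the Kirszbraun–Valentine theorem [15]. □

**Definition 2.4.** A problem $(E,C,A,T)$ is *admissible* for the given parameters if:

1. $E$ is 2-uniformly convex and uniformly smooth, and $J$ is weakly sequentially continuous;
2. $C$ is closed and convex, $T$ is maximal monotone, and $D(T)\subset C$;
3. $A:C\to E^*$ is $\alpha$-inverse-strongly-monotone and $\bar\lambda<2\mu\alpha$, with $\mu$ as in (2.2);
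4. $F=VI(C,A)\cap T^{-1}0\ne\emptyset$.

With the constant $c$ of [5], Lemma 2.1 gives $\mu=c^2/2$, so the bound $\bar\lambda<c^2\alpha/2$ of [5] implies ours. Uniform smoothness is missing from the statement of [5, Theorem 3.3] but is used in its proof.

## 3. Main Result

We begin with sufficiency, for which we introduce a third condition:

- **(C3)** there is $L$ such that $b(I)\le L(1+q(I))$ for every $I$.

We shall see that (C2) implies (C3) when $\inf(\lambda_n+r_n)>0$.

**Theorem 3.1.** *Let $(E,C,A,T)$ be admissible and let (C1) and (C2) hold. Suppose that (C3) holds, or that $T=\partial f$ for a proper lower semicontinuous convex function $f$. Then every sequence $\{x_n\}$ generated by (1.2) converges weakly to some $v\in F$, and $\Pi_Fx_n\to v$ in norm.*

*Proof.* **Step 1: estimates.** Put $u_n=J_{r_n}y_n$ and let $z\in C$. By (2.1), (2.2) and Lemma 2.2,
$$\phi(z,y_n)\le\phi(z,x_n)-\mu\|x_n-y_n\|^2-2\lambda_n\langle y_n-z,Ax_n\rangle .$$
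With $s=\|Ax_n-Az\|$ and $t=\|x_n-y_n\|$ we have
$$\langle y_n-z,Ax_n-Az\rangle\ge\alpha s^2-st,\qquad 2\lambda_nst\le\Big(\frac{\bar\lambda}{2\mu\alpha}\Big)^{1/2}(\mu t^2+2\alpha\lambda_ns^2).$$
So for some fixed $\delta>0$,
$$\phi(z,y_n)\le\phi(z,x_n)-\delta\|x_n-y_n\|^2-\delta\lambda_n\|Ax_n-Az\|^2-2\lambda_n\langle y_n-z,Az\rangle. \tag{3.1}$$
The same facts and convexity give
$$\phi(z,u_n)\le\phi(z,y_n)-\mu\|y_n-u_n\|^2-2\langle u_n-z,Jy_n-Ju_n\rangle, \tag{3.2}$$
$$\phi(z,x_{n+1})\le\alpha_n\phi(z,x_n)+\beta_n\phi(z,u_n). \tag{3.3}$$

For $z\in F$, every term subtracted in (3.1) and (3.2) is nonnegative. Hence $\phi(z,x_n)$ is nonincreasing, each of these terms is summable after multiplication by $\beta_n$, and $\|x_n\|,\|y_n\|,\|u_n\|\le R$ for some $R$.

Fix $z_0\in F$. Since $\phi(z_0,J_1x)\le\phi(z_0,x)$, there is a closed ball $B$ about $0$, of radius greater than $R$, containing $z_0$ and all $J_1x$ with $\|x\|\le R$. Let $D_0$ be its diameter. For $z\in C\cap B$ define
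$$g_A(z)=\sup_{y\in C\cap B}\langle z-y,Az\rangle,\qquad g_T(z)=\sup\{\langle z-y,y^*\rangle:(y,y^*)\in T,\ y\in B\}.$$
Both functions are nonnegative. The first is bounded and Lipschitz, and the second is weakly lower semicontinuous. From
$$g_A(x_n)\le D_0\|Ax_n-Az_0\|+\|Az_0\|\|x_n-y_n\|+\langle y_n-z_0,Az_0\rangle$$
we obtain
$$\sum a_ng_A(x_n)^2<\infty. \tag{3.4}$$
For $z\in C\cap B$, (3.1)–(3.3) give
$$\phi(z,x_{n+1})\le\phi(z,x_n)+2a_ng_A(z)+2\beta_n\langle z-u_n,Jy_n-Ju_n\rangle. \tag{3.5}$$
The last term is nonpositive if $z\in T^{-1}0$. Treating $r_n\le1$ and $r_n>1$ separately shows that it never exceeds $2b_n\big(g_T(z)+D_0\|Jy_n-Ju_n\|\big)$.

**Step 2: weak cluster points lie in $T^{-1}0$.** Let $x_{n_k}\rightharpoonup w$. We first find indices $j_k<n_k$, with $j_k\to\infty$, such that $a(I_k)$ and $b(I_k)$ are bounded for $I_k=[j_k,n_k)$, and
$$\|x_{j_k}-u_{j_k}\|\to0,\qquad g_T(u_{j_k})\to0. \tag{3.6}$$

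Suppose that (C3) holds. Then $\sum q_n=\infty$. For large $k$, take the shortest interval $I=[m,n_k)$ with $q(I)\ge1$. Its left endpoint tends to infinity with $k$. Also $q(I)\le2$, so $b(I)\le3L$ and $a(I)$ is bounded. The indices with $r_n<1/(6L)$ contribute at most $1/2$ to $q(I)$, so the remaining $\beta_n$ sum to at least $1/2$. By summability, among these indices we can choose $j_k$ with $\|x_{j_k}-y_{j_k}\|+\|y_{j_k}-u_{j_k}\|\to0$. Monotonicity then gives $g_T(u_{j_k})\le6LD_0\|Jy_{j_k}-Ju_{j_k}\|\to0$.

Suppose instead that $T=\partial f$. Then
$$g_T(u_n)\le f(u_n)-f(z_0)\le\langle u_n-z_0,Jy_n-Ju_n\rangle/r_n,$$
so $\sum b_n\big(g_T(u_n)+\|x_n-u_n\|^2\big)<\infty$. Since $\sum b_n=\infty$, we can choose $j_k$ in the shortest interval $I=[m,n_k)$ with $b(I)\ge1$. Again (C2) bounds $a(I)$.

By uniform continuity of $J$, for each $\varepsilon>0$ there is $K_\varepsilon$ with $\|Jy_n-Ju_n\|\le\varepsilon+K_\varepsilon\|y_n-u_n\|^2$. Therefore $\sum_{n\in I_k}b_n\|Jy_n-Ju_n\|\to0$. Summing (3.5) with $z=u_{j_k}$, we get
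$$\mu\|x_i-u_{j_k}\|^2\le2a([j_k,i))\,g_A(u_{j_k})+o(1), \tag{3.7}$$
uniformly for $j_k\le i\le n_k$.

We claim that $a(I_k)g_A(u_{j_k})\to0$. If not, both factors exceed some $\varepsilon>0$ along a subsequence, because both are bounded. Take $\varepsilon'\in(0,\varepsilon)$ small. For large $k$, (3.7) and the Lipschitz continuity of $g_A$ give $g_A(x_i)\ge\varepsilon/2$ for all $i\in I_k$ with $a([j_k,i))\le\varepsilon'$. The corresponding $a_i$ sum to at least $\varepsilon'$, contrary to (3.4).

Thus $\|x_{n_k}-u_{j_k}\|\to0$, and (3.6) gives $g_T(w)=0$. Testing with the pair $(J_1w,Jw-JJ_1w)\in T$ yields $w=J_1w$, so $w\in T^{-1}0$.

**Step 3: weak cluster points lie in $F$.** Again let $x_{n_k}\rightharpoonup w$. Choose positive $\varepsilon_k\to0$ with $\sum_{n\ge n_k}a_ng_A(x_n)^2\le\varepsilon_k^2$. By (C1) there is $m_k\ge n_k$ such that
$$a([n_k,m_k))\le\varepsilon_k,\qquad g_A(x_{m_k})^2\le\varepsilon_k.$$
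We may assume that $x_{m_k}\rightharpoonup w'$.

For $y\in C\cap B$, monotonicity gives $\langle x_{m_k}-y,Ay\rangle\le g_A(x_{m_k})$, hence $\langle w'-y,Ay\rangle\le0$. Taking $y=w'+t(z-w')$ with $z\in C$ and $t\downarrow0$ shows that $w'\in VI(C,A)$. By Step 2, $w'\in F$, so $\phi(w',x_n)$ converges.

Since $w\in T^{-1}0$, (3.5) now gives
$$\phi(w,x_{m_k})-\phi(w',x_{m_k})\le\phi(w,x_{n_k})-\phi(w',x_{n_k})+o(1).$$
By weak sequential continuity of $J$, the limit of this inequality is $\langle w-w',Jw-Jw'\rangle\le0$. Hence $w=w'\in F$.

**Step 4: the limit.** Put $v_n=\Pi_Fx_n$. For $m>n$, Lemma 2.2 gives
$$\mu\|v_n-v_m\|^2\le\phi(v_n,x_m)-\phi(v_m,x_m)\le\phi(v_n,x_n)-\phi(v_m,x_m).$$
So $v_n$ converges in norm to some $v\in F$. Any weak cluster point $w$ of $\{x_n\}$ satisfies $\langle w-v_n,Jx_n-Jv_n\rangle\le0$, and therefore $\langle w-v,Jw-Jv\rangle\le0$. Thus $w=v$. □

We turn to necessity. When (C2) fails, there are long intervals on which the resolvent steps are nearly ineffective. We use each of them to move the iterates in a fixed direction and back. These intervals may be extremely far apart, so the orbit must slow down between them and then accelerate again. The next lemma provides a norm that permits this acceleration.

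Let $H=L^2(\mathbb R)$, and write $|\cdot|$ for Hilbert norms. Fix an even $\Phi\in C_c^\infty(-1,1)$ with $\int\Phi>0$ and $|\Phi'|=1$. Fix also a smooth nondecreasing $\vartheta$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Let $\delta_0\in(0,1/10)$ satisfy $\delta_0\sup\vartheta'\le1/100$.

By a *width function* we mean a smooth $\ell:\mathbb R\to(0,\infty)$ whose derivative vanishes outside a locally finite family of disjoint intervals, called *ramps*. Each ramp has the form $(\tau-12w,\tau+12w)$, and on it
$$\ell(t)=w\big(1+\delta\vartheta((t-\tau)/w)\big)\quad\text{for some }|\delta|\le\delta_0.$$
Thus $|\dot\ell|\le1/100$. Put $\omega=1/\ell$ and
$$W(t,s)=\ell(t)^{1/2}\Phi\Big(\frac{s-t}{\ell(t)}\Big),\qquad P(t)=\partial_sW(t,\cdot),\qquad X(t)=-\partial_tW(t,\cdot).$$
These functions of $s$ are supported in $|s-t|\le\ell(t)$, and
$$|P|=1,\qquad\dot P=-\partial_sX,\qquad|\dot P|\le K\omega,\qquad|\ddot P|\le K\omega^2. \tag{3.8}$$
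Here and below, $K$ and $c$ denote positive constants that may change from line to line and do not depend on $\ell$.

**Lemma 3.2.** *If $\delta_0$ is small enough, then for every width function there is an even, 2-homogeneous $C^1$ function $\psi:H\to\mathbb R$ with the following properties.*

1. *$\nabla\psi$ is $\frac12$-Lipschitz and weakly sequentially continuous, and $\psi(p)$ depends only on the restriction of $p$ to the ramps.*
2. *$P(t)+\nabla\psi(P(t))=X(t)$ and $\langle X(t),P(t)\rangle=1$.*
3. *$1-\langle X(t'),P(t)\rangle\ge c\,d(t,t')^2$, where $d(t,t')=\min\{1,|t-t'|\max(\omega(t),\omega(t'))\}$.*
4. *Let $H_t$ consist of the functions vanishing on the part of the ramps where $|s-t|>4\ell(t)$. The restriction of $\nabla\psi$ to $H_t$ has second derivative bounded by $K$ on the ball of radius $c$ about $P(t)$.*

*Proof.* With $y=(s-t)/\ell$, direct computation gives
$$\xi:=X-P=\dot\ell\,\ell^{-1/2}\big(y\Phi'(y)-\tfrac12\Phi(y)\big).$$
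By parity, $\langle\xi,P\rangle=0$. By (3.8), both $X$ and $P$ are orthogonal to $\dot P$, so $\langle\xi,\dot P\rangle=0$.

Consider one ramp $\Sigma$. After a unitary translation and dilation we may assume that $\tau=0$ and $w=1$. Let $\iota:H\to H^{-1}(\Sigma)$ be the restriction map, which is compact and has norm at most one. Choose $g_0,g_1\in C_c^\infty(\Sigma)$ equal on $[-11,11]$ to $-s$ and $-s^2/2$, respectively. Choose $g_2\in C_c^\infty(-4,4)$ equal to $-s$ on $[-3,3]$. Put $m_i(p)=\langle p,g_i\rangle$ and $m(t)=\ell(t)^{3/2}\int\Phi$. Integration by parts gives
$$m_0(P(t))=m(t),\quad m_1(P(t))=t\,m(t)\quad(|t|\le9),\qquad m_2(P(t))=m(t)\quad(|t|\le1).$$

Let $\Xi(t)=\xi(t)/m(t)$ for $|t|\le1$, and $\Xi(t)=0$ otherwise. This is a smooth curve in $H_0^1(\Sigma)$ whose values are supported in $[-3,3]$. Its derivatives of order at most three are $O(\delta_0)$. Take a smooth compactly supported $\chi$ equal to $1$ on $[0,2(\int\Phi)^{-2}]$, and set
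$$\psi_\Sigma(p)=\chi\Big(\frac{|\iota p|^2}{m_0(p)^2}\Big)\,m_2(p)\,\Big\langle p,\Xi\Big(\frac{m_1(p)}{m_0(p)}\Big)\Big\rangle,$$
with value $0$ if $m_0(p)=0$.

This is an even, 2-homogeneous function of $\iota p$, smooth where $\iota p\ne0$. On its support $|m_0(p)|\ge c|\iota p|$, so its derivatives of order at most three are $O(\delta_0)$ on the unit sphere of $H^{-1}(\Sigma)$. By homogeneity, $\nabla\psi_\Sigma$ is $\frac12$-Lipschitz for small $\delta_0$. Its values are supported in $\Sigma$, and it is weakly sequentially continuous because $\iota$ is compact.

If $p=0$ on $[-4,4]$, the last two factors of $\psi_\Sigma(p+h)$ are both $O(|h|)$, so $\nabla\psi_\Sigma(p)=0$. This covers all $p\in H_t$ when $|t|>9$.

If $|t|\le9$, the last factor vanishes at $P(t)$. Its gradient there is $\Xi(t)$, since $\langle P,\dot\Xi\rangle=-\langle\dot P,\Xi\rangle=0$. Hence $\nabla\psi_\Sigma(P(t))$ equals $\xi(t)$ for $|t|\le1$ and $0$ otherwise. Moreover, for $|t|\le9$ we have $|\iota p|\ge c$ on a ball of fixed radius about $P(t)$, so the third derivative of $\psi_\Sigma$ is bounded there.

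Since the ramps are disjoint, $\psi=\sum_\Sigma\psi_\Sigma$ satisfies (1), (2) and (4).

Strong convexity of $\frac12|\cdot|^2+\psi$, together with $\psi(P(t))=0$, gives
$$1-\langle X(t'),P(t)\rangle\ge\tfrac14|P(t)-P(t')|^2.$$
To bound the right side we may assume that $t=0$ and $\ell(0)=1\le\ell(t')$. If $|t'|\ge3$, the two supports are disjoint. Otherwise they lie in $[-5,5]$, and $|\int s^2(P(t')-P(0))\,ds|\ge2|t'|\int\Phi$. This proves (3). □

From now on we fix such a $\delta_0$.

**Theorem 3.3.** *Suppose that (C1) or (C2) fails. Then there is an admissible problem with $C=E$, $A0=0$ and $T$ the subdifferential of a nonnegative quadratic form, for which some sequence generated by (1.2) does not converge weakly to a point of $F$. If $\sum a_n=\sum b_n=\infty$, the sequence can be chosen to have no weak limit. The constant $\alpha$ can be arbitrarily large, with $\mu\ge2/5$.*

*Proof.* If $\sum a_n<\infty$, take $E=\mathbb R$, $T=0$ and $Ax=\varepsilon x$ with small $\varepsilon>0$. Then $x_{n+1}=(1-\varepsilon a_n)x_n$. If $\sum b_n<\infty$, take $E=\mathbb R$, $A=0$ and $Tx=x$. Then $x_{n+1}=(1-\beta_nr_n/(1+r_n))x_n$. In both cases $F=\{0\}$, while the orbit of $x_1=1$ has a positive limit.

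Assume now that both series diverge and that (C2) fails. Then there are intervals $I$, arbitrarily far out, with $a(I)$ arbitrarily large and $b(I)$ arbitrarily small. Indeed, suppose that $a(I)\ge\Lambda$ implied $b(I)\ge\sigma>0$ beyond some index. Cutting any interval into pieces with $\Lambda\le a(I)\le\Lambda+\bar\lambda$ would then prove (C2).

Put $t_n=\sum_{i<n}a_i$ and fix $\alpha>5\bar\lambda/4$. Let $\kappa>0$ be sufficiently small. The constants $K,c$ may depend on $\bar\lambda$, but not on $\kappa$ or on any index.

**Step 1: the space and the operator $T$.** Let $U$ be the space of square summable sequences, with unit vectors $\mathbf 1_j$, and let $Q_k$ be the projection onto the first $k$ coordinates. With $v=(2^{-j})_{j\ge1}$, define
$$v_k=\sqrt2\Big(\frac{Q_kv}{|Q_kv|}-2^{k+1}|Q_kv|\,\mathbf 1_{k+1}\Big).$$
Then
$$\langle Q_kv_k,v_k\rangle=2,\qquad\langle Q_jv_j,v_k\rangle=0\quad(j>k),\qquad\langle Q_kv_k,\mathbf 1_1\rangle\ge1. \tag{3.9}$$

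All the numbers $\ell_k$ below are powers of $1+\delta_0$. We write
$$\omega_k=1/\ell_k,\qquad\gamma_k=\omega_k^{1/4},\qquad\sigma_k=\omega_k^2e^{-9\ell_k}.$$
Start with $\ell_0\ge\kappa^{-4}$, $s_0=0$, $I_0=\{0\}$ and $M_1=1$. For $k\ge1$ put
$$\pi_k(n)=\prod_{\max I_{k-1}<i<n}(1-b_i/2),$$
which tends to zero as $n\to\infty$. Make the following choices in order.

- **(i)** Choose $N_k>\max I_{k-1}$ with $|v_k|\pi_k(N_k)\le\kappa^22^{-k}$.
- **(ii)** Choose $\ell_k\ge4\ell_{k-1}$ with $\gamma_k|v_k|^2\le\kappa^22^{-k}$ and $\omega_k|v_k|\le\kappa(\ell_0+t_{N_k})^{-3/2}$.
- **(iii)** Choose an interval $I_k$ beyond $N_k$ with $a(I_k)\ge10\ell_k$, $M_kb(I_k)\le\sigma_k$ and $\pi_k(\min I_k)\le\sigma_k$. Put $s_k=t_{\min I_k}+5\ell_k$. Take $I_k$ so far out that the gap $(s_{k-1}+10\ell_{k-1},\,s_k-10\ell_k)$ has room for ramps of ratio $1+\delta_0$ leading from $\ell_{k-1}$ to $\ell_k$.
- **(iv)** Choose $M_{k+1}\ge M_k$ with $\ell_k|v_k|\le\sigma_kr_nM_{k+1}$ for all $n\in I_k$.

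Set $\ell=\ell_0$ for $t\le10\ell_0$, and $\ell=\ell_k$ for $|t-s_k|\le10\ell_k$. In each gap, let $\ell$ rise through adjacent ramps of ratio $1+\delta_0$, stay constant, and then descend in the same way to $\ell_k$. Use the greatest height for which the ramps fit. The constant part then has length at most $K$ times that height. Summing geometric series, we find
$$\omega^{1/4}\le\kappa,\qquad\int_0^\infty\omega^{3/2}\,dt\le K\sum_{k\ge0}\ell_k^{-1/2}\le K\kappa. \tag{3.10}$$

Take $\psi$ from Lemma 3.2 and put $e_k=P(s_k)$ for $k\ge1$. These vectors are orthonormal and vanish on the ramps. Define
$$\Theta(p)=\tfrac12|p|^2+\psi(p)+\tfrac12\sum_k\langle p,e_k\rangle^2,\qquad G=\nabla\Theta.$$
The map $G$ is $\frac12$-strongly monotone, $\frac52$-Lipschitz and weakly sequentially continuous. In particular, $(2\Theta)^{1/2}$ is an equivalent norm on $H$. Let $E_0$ be $H$ with the dual of this norm, and let $E=E_0\oplus_2U$.

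The duality mapping of $E$ is $J(x,z)=(G^{-1}x,z)$. Both $J$ and $J^{-1}$ are Lipschitz, so $E$ is 2-uniformly convex and uniformly smooth. If $x_n\rightharpoonup x$ in $E_0$, every weak cluster point $p$ of the bounded sequence $G^{-1}x_n$ satisfies $Gp=x$. Hence $J$ is weakly sequentially continuous.

To estimate $\mu$, note that $2\Theta=|\cdot|_1^2+2\psi$ for a Hilbert norm $|\cdot|_1\ge|\cdot|$. The proof of Lemma 3.2 shows that $\nabla\psi$ has Lipschitz constant $O(\delta_0)$, and we may assume that $\delta_0$ was fixed to make it at most $1/4$. Then $2\Theta\ge\frac34|\cdot|_1^2$, and $J^{-1}$ is $\frac53$-Lipschitz from $E^*$ to $E$. So $\mu\ge2/5$.

Let $M=\operatorname{diag}(M_j)$ on its natural domain in $U$, and let $T(x,z)=(0,Mz)$. This is the subdifferential of $\frac12\sum_jM_j\langle z,\mathbf 1_j\rangle^2$. Put $R_n=(\mathrm{Id}+r_nM)^{-1}$. If $Jx_n=(p_n,z_n)$ and $Ax_n=(A_n',A_n'')$, then (1.2) with $C=E$ reads
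$$p_{n+1}=p_n-a_nA_n',\qquad z_{n+1}=(\alpha_n+\beta_nR_n)z_n-a_nR_nA_n''. \tag{3.11}$$
We shall construct a solution of (3.11) first and define $A$ afterwards.

**Step 2: a slowly damped curve.** For $t\ge0$ put
$$\eta(t)=\omega(t)^{3/2}+\sum_{k\ge1}\frac{\kappa2^{-k}\ell_k}{\ell_k^2+(t-s_k)^2},\qquad\rho(t)=\exp\Big(-\int_0^t\eta\Big).$$
From (3.10) and $\ell(t)\le\ell_k+|t-s_k|$ we get
$$\eta\le K\kappa\omega,\qquad|\dot\eta|\le K\omega\eta,\qquad1-K\kappa\le\rho\le1. \tag{3.12}$$
Define
$$\bar p=\rho P,\qquad\bar x=\rho X,\qquad\bar g=-\dot{\bar p}=\partial_s\bar x+\eta\bar p,\qquad\zeta_k=\langle\bar p,e_k\rangle=\langle\bar x,e_k\rangle.$$
Then $|\dot{\bar x}|+|\bar g|\le K\omega$ and $|\dot{\bar g}|\le K\omega^2$. The function $\zeta_k$ is supported in $|t-s_k|\le2\ell_k$. For $\hat p=\bar p-\frac12\sum_k\zeta_ke_k$, Lemma 3.2 gives $G\hat p=\bar x$.

**Step 3: the second component.** Let $\chi_k$ equal $1$ for $|t-s_k|\le3\ell_k$ and $0$ for $|t-s_k|\ge4\ell_k$, and be affine in between. Put $I_k'=\{n:|t_n-s_k|\le4\ell_k\}\subset I_k$. Define $z_n$ by (3.11), with $z_1=0$ and
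$$\Delta_{k,n}=\langle z_n,v_k\rangle-\zeta_k(t_n),\qquad S_{k,n}=\gamma_k\chi_k(t_n)^2\Delta_{k,n},\qquad A_n''=\sum_kS_{k,n}v_k.$$
Outside the intervals $I_k'$ we have $A_n''=0$, so $|z_{n+1}|\le(1-b_n/2)|z_n|$.

On $I_k'$ we compare $z_n$ with $z_n^0=\frac12w_nQ_kv_k$, where $w_n=0$ at the first index and
$$w_{n+1}=w_n-2a_nS_n^0,\qquad S_n^0=\gamma_k\chi_k(t_n)^2\big(w_n-\zeta_k(t_n)\big).$$
Put $Y_n=w_n-\zeta_k(t_n)+\dot\zeta_k(t_n)/(2\gamma_k)$. Then $S_n^0=\gamma_k\chi_k(t_n)^2Y_n-\frac12\dot\zeta_k(t_n)$. Since $\chi_k(t_n)=1$ whenever $[t_n,t_{n+1}]$ meets the support of $\zeta_k$, Taylor's formula gives
$$|Y_{n+1}|\le\big(1-2a_n\gamma_k\chi_k(t_n)^2\big)|Y_n|+Ka_n\chi_k(t_n)^2\omega_k^2/\gamma_k.$$
The initial value of $Y_n$ is zero, so $|Y_n|\le K\omega_k^2/\gamma_k^2=K\omega_k^{3/2}$.

The difference $D_n=z_n-z_n^0$ satisfies
$$D_{n+1}=(\alpha_n+\beta_nR_n)D_n+\beta_n(R_n-\mathrm{Id})z_n^0-a_n(S_{k,n}-S_n^0)R_nv_k-a_nS_n^0(R_n-Q_k)v_k.$$
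Using $|S_{k,n}-S_n^0|\le\gamma_k|v_k||D_n|$ and (ii), we obtain
$$|D_{n+1}|\le(1+a_n)|D_n|+KM_kb_n+\frac{Ka_n|v_k|}{r_nM_{k+1}}.$$

Assume inductively that $|z_n|\le1$ at $n=\max I_{k-1}+1$. By (iii), the initial value of $|D_n|$ is at most $\sigma_k$. Since $a(I_k')\le9\ell_k$, (iii) and (iv) give
$$|D_n|\le Ke^{9\ell_k}\sigma_k=K\omega_k^2$$
on $I_k'$ and at the next index. At that next index $|z_n|\le K\omega_k^{3/2}\le1$, which continues the induction. Hence $|z_n|\le K$ for all $n$, and
$$|\Delta_{k,n}|\le K\omega_k^{3/4},\qquad|S_{k,n}+\tfrac12\dot\zeta_k(t_n)|\le K\omega_k^{7/4}\qquad(n\in I_k'). \tag{3.13}$$

We also need to bound $\Delta_{k,m}$ for arbitrary $m$. If $m\ge N_k$, then $|\Delta_{k,m}|\le K\kappa^22^{-k}$. Before $I_k'$ this follows from (i), and on $I_k'$ from (3.13) and (ii). After $I_k'$, the bounds above and (3.9) give $|\Delta_{k,m}|\le K|v_k|\omega_k^{3/2}$, and (ii) applies again.

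If $m<N_k$, then (ii) gives $\omega_k|\Delta_{k,m}|\le K\omega_k|v_k|\le K\kappa\eta(t_m)$. Since $\eta(t_n)\ge\kappa2^{-k}\omega_k/17$ on $I_k'$, in both cases
$$\gamma_k|\Delta_{k,n}\Delta_{k,m}|\le K\kappa\big(\eta(t_n)+\eta(t_m)\big)\qquad(n\in I_k',\ m\ge1). \tag{3.14}$$

For each $k$ there is $n$ with $|t_n-s_k|\le\bar\lambda$. At this index $w_n\ge1-K\kappa$, so $\langle z_n,\mathbf 1_1\rangle\ge1/4$ by (3.9). On the other hand, $z_{\min I_k}\to0$. Therefore $\{z_n\}$ has no weak limit.

**Step 4: the first component.** We take
$$p_n=\hat p(t_n)+\epsilon_n,\qquad A_n'=\bar g(t_n)+h_n-\sum_kS_{k,n}e_k,$$
where $\epsilon_1=0$ and the corrections $h_n$ are chosen below. The first equation of (3.11) becomes $\epsilon_{n+1}=\epsilon_n-a_nh_n+o_n$, where
$$o_n=\hat p(t_n)-\hat p(t_{n+1})+a_n\dot{\hat p}(t_n)+a_n\sum_k\big(S_{k,n}+\tfrac12\dot\zeta_k(t_n)\big)e_k.$$
By Taylor's formula and (3.13), $|o_n|\le Ka_n\omega(t_n)^{7/4}$.

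Let $n_1=1$, and let $n_{i+1}$ be the first index with $t_{n_{i+1}}\ge t_{n_i}+\ell(t_{n_i})/2$. For $n_i\le n<n_{i+1}$ put
$$\theta_n=\min\{t_n-t_{n_i},\,t_{n_{i+1}}-t_n\},\qquad h_n=\frac{\theta_n\,\epsilon_{n_i}}{\sum_{n_i\le j<n_{i+1}}a_j\theta_j}.$$
The denominator is a Riemann sum of mesh at most $\bar\lambda$, and is at least $c\,\ell(t_{n_i})^2$. The correction removes the old error exactly, so $\epsilon_{n_{i+1}}=\sum_{n_i\le n<n_{i+1}}o_n$. With $\omega=\omega(t_n)$, it follows that
$$|\epsilon_n|\le K\omega^{3/4},\quad|h_n|\le K\omega^{7/4},\quad|\epsilon_{n+1}-\epsilon_n|\le Ka_n\omega^{7/4},\quad|h_{n+1}-h_n|\le Ka_n\omega^{11/4}. \tag{3.15}$$
Moreover, $\epsilon_n$ involves only the $o_j$ from the current interval and the preceding one. So, apart from multiples of the $e_k$, it is supported in $|s-t_n|\le3\ell(t_n)$.

Define $\nu_n=Gp_n-\bar x(t_n)$, $x_n=(Gp_n,z_n)$ and $A_n=(A_n',A_n'')$. Then (3.11) holds.

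**Step 5: the operator $A$.** Fix $n$ and $m$, and let $[u]$ denote the value of a quantity $u$ at $n$ minus its value at $m$. Put
$$d=d(t_n,t_m),\qquad\omega_*=\max\{\omega(t_n),\omega(t_m)\},\qquad\eta_*=\eta(t_n)+\eta(t_m).$$
Note that $\omega_*^{7/4}\le\kappa\eta_*$.

If $d<1$, then $\omega$ and $\eta$ vary by a bounded factor between $t_n$ and $t_m$, and we can sum the bounds on derivatives and increments. If $d=1$, we use the bounds on the values. In either case,
$$|[\bar x]|+|[\bar p]|\le Kd,\quad|[\bar g]|\le K\omega_*d,\quad|[\rho]|\le K\kappa d,\quad|[\eta\rho]|\le K\eta_*d,$$
$$|[\epsilon]|\le K\omega_*^{3/4}d,\qquad|[h]|\le K\omega_*^{7/4}d.$$

We also have $|[\nu]|\le K\omega_*^{3/4}d$. If $d$ exceeds a small fixed constant, this follows from $|\nu_n|\le K|\epsilon_n|$. Otherwise the values of $\bar p$ and $\bar p+\epsilon$ at both indices lie in the ball of Lemma 3.2(4) in $H_{t_n}$. The nonlinear part of $\nu$ is $\nabla\psi(\bar p+\epsilon)-\nabla\psi(\bar p)$, so that lemma gives $|[\nu]|\le K(|[\epsilon]|+|\epsilon_m||[\bar p]|)$, as required.

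Since $\partial_s$ is skew-symmetric, parts (2) and (3) of Lemma 3.2 yield
$$\langle[\bar x],[\bar g]\rangle=\langle[\bar x],[\eta\bar p]\rangle\ge[\rho][\eta\rho]+c\eta_*d^2\ge(c-K\kappa)\eta_*d^2. \tag{3.16}$$
By the definitions,
$$\langle[x],[A]\rangle=\langle[\bar x]+[\nu],[\bar g]+[h]\rangle+\sum_k[S_k]\big([\Delta_k]-\langle[\nu],e_k\rangle\big). \tag{3.17}$$
The first term differs from the left side of (3.16) by at most $K\omega_*^{7/4}d^2$.

From now on, sums run over those $k$ for which $I_k'$ contains $n$ or $m$, since the other terms vanish. There are at most two such $k$, and they satisfy $\omega_k\le\omega_*$ and $|[\chi_k]|\le d$. By (3.14) and (3.13),
$$[S_k][\Delta_k]=\gamma_k[\chi_k\Delta_k]^2-\gamma_k\Delta_{k,n}\Delta_{k,m}[\chi_k]^2\ge\gamma_k[\chi_k\Delta_k]^2-K\kappa\eta_*d^2,$$
$$|[S_k]|\le\gamma_k|[\chi_k\Delta_k]|+K\omega_kd.$$
The second estimate implies $|[S_k]||[\nu]|\le\frac12\gamma_k[\chi_k\Delta_k]^2+K\omega_*^{7/4}d^2$. Substituting in (3.17), we obtain
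$$\langle[x],[A]\rangle\ge(c-K\kappa)\eta_*d^2+\tfrac12\sum_k\gamma_k[\chi_k\Delta_k]^2.$$
On the other hand, (ii) gives
$$|[A]|^2\le K\omega_*^2d^2+K\sum_k|v_k|^2[S_k]^2\le K\kappa\Big(\eta_*d^2+\sum_k\gamma_k[\chi_k\Delta_k]^2\Big).$$
For small $\kappa$ we conclude that
$$\langle x_n-x_m,A_n-A_m\rangle\ge3\alpha|A_n-A_m|^2.$$

The same inequality holds with $(0,0)$ in place of $(x_m,A_m)$. To see this, set every quantity at $m$ equal to zero, take $d=1$, and replace (3.16) by $\langle\bar x,\bar g\rangle=\eta\rho^2$.

By Lemma 2.3, there is an operator $A$ on $H\oplus U$, $3\alpha$-inverse-strongly-monotone in the Hilbert norm, with $A0=0$ and $Ax_n=A_n$. The squared norm of $E^*$ is at most $\frac52|\cdot|^2$, so $A:E\to E^*$ is $\alpha$-inverse-strongly-monotone. The problem is admissible, with $0\in F$. By (3.11), $\{x_n\}$ is generated by (1.2), and by Step 3 it has no weak limit. □

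Since $C=E$ in these examples, they also satisfy the assumption $\|Ay\|\le\|Ay-Au\|$ of [5]. We can now state the characterization.

**Theorem 3.4.** *Suppose that $\inf_n(\lambda_n+r_n)>0$. The following are equivalent.*

1. *For every admissible problem and every $x_1\in C$, the sequence (1.2) converges weakly to a point of $F$.*
2. *Conditions (C1) and (C2) hold.*

*In that case the weak limit is the strong limit of $\Pi_Fx_n$.*

*Proof.* By Theorems 3.1 and 3.3, it suffices to derive (C3) from (C2). Let $\lambda_n+r_n\ge2c$ with $0<c\le1$, take $L\ge1$ in (C2), and put $\varepsilon=c/(2L)$. If $r_n<\varepsilon$, then $\lambda_n\ge c$ and $b_n\le a_n/(2L)$. Otherwise $b_n\le q_n/\varepsilon$. Hence $b(I)\le\frac12(1+b(I))+q(I)/\varepsilon$, which gives (C3). □

Keeping part of (1.3), we obtain two corollaries.

**Corollary 3.5.** *If $\liminf r_n>0$, then statement (1) of Theorem 3.4 holds if and only if $\sum(1-\alpha_n)\lambda_n=\infty$.*

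*Proof.* Here $a_n\le Kb_n$, so (C2) is automatic. □

**Corollary 3.6.** *If $\limsup\alpha_n<1$ and $\inf\lambda_n>0$, then statement (1) of Theorem 3.4 holds if and only if, for some $N$,*
$$\liminf_{n\to\infty}\max\{r_n,\ldots,r_{n+N}\}>0.$$
*In particular, it fails whenever $r_n\to0$.*

*Proof.* For large $n$, both $a_n$ and $\beta_n$ lie between positive constants. So (C1) holds, and (C2) is equivalent to a positive lower bound for $b(I)$ on all late intervals of some fixed length. □

**Remark 3.7.** Necessity refers to the whole class of admissible problems. The space in Theorem 3.3 is a renormed Hilbert space that depends on the parameters, and we do not claim that (C2) is necessary in each individual space.

When $\inf(\lambda_n+r_n)=0$ and $T$ is a general maximal monotone operator, we have not determined the exact condition. In that case (C3) cannot simply be dropped. Take $E=\mathbb R^2$, $A=0$, $T$ the rotation through $\pi/2$, $\alpha_n=0$ and $\lambda_n=r_n=1/n$. Then (C1) and (C2) hold, but $|x_{n+1}|^2=|x_n|^2/(1+n^{-2})$, so no nonzero orbit tends to $F=\{0\}$.

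## 4. Application

We apply the preceding results to convex minimization. Let $f:E\to(-\infty,\infty]$ be proper, lower semicontinuous and convex. Then $\partial f$ is maximal monotone [16], and its zeros are the minimizers of $f$. The scheme of [5, Theorem 4.1] can be written as
$$\begin{aligned}y_n&=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\ u_n&=\arg\min_{u\in E}\Big\{f(u)+\frac1{2r_n}\phi(u,y_n)\Big\},\\ x_{n+1}&=\Pi_CJ^{-1}\big(\alpha_nJx_n+(1-\alpha_n)Ju_n\big).\end{aligned}\tag{4.1}$$
Here the characterization needs no lower bound on any parameter.

**Theorem 4.1.** *Let $\{\alpha_n\}\subset[0,1]$, $\{r_n\}\subset(0,\infty)$, and let $\{\lambda_n\}$ be bounded and nonnegative. The following are equivalent.*

1. *For every admissible problem $(E,C,A,\partial f)$ and every $x_1\in C$, the sequence (4.1) converges weakly to a point of $VI(C,A)\cap\arg\min f$.*
2. *Conditions (C1) and (C2) hold.*

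*Proof.* The optimality condition for $u_n$ is $Jy_n\in Ju_n+r_n\partial f(u_n)$, so (4.1) is (1.2) with $T=\partial f$. Theorem 3.1 gives sufficiency. The operators $T$ in Theorem 3.3 are subdifferentials, which gives necessity. □

Finally, we consider parameters that decay as powers of $n$.

**Corollary 4.2.** *Let $1-\alpha_n=n^{-\gamma}$, $\lambda_n=\lambda n^{-\sigma}$ and $r_n=rn^{-\tau}$, where $\lambda,r>0$ and $\gamma,\sigma,\tau\ge0$. Then statement (1) of Theorem 4.1 holds if and only if*
$$\tau\le\sigma\le1-\gamma.$$

*Proof.* Condition (C1) means that $\gamma+\sigma\le1$. If $\tau\le\sigma$, then $a_n\le Kb_n$ and (C2) holds. If $\tau>\sigma$, then $b_n/a_n\to0$, so (C1) and (C2) cannot both hold. □
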